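# A Simple Proof of the Sample Size Bound for Monte Carlo Computation of Reference Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Lafferty and Wasserman on the number of samples needed by the stochastic Blahut-Arimoto algorithm, with the original hypotheses and constants. The difficulty of the theorem lies in the Dvoretzky-Kiefer-Wolfowitz inequality with Massart's sharp constant, which the original argument quotes. We prove this inequality by comparing two volumes and applying Jensen's inequality once. What remains is the Chernoff bound for a single binomial variable. The proof needs no martingale, maximal inequality, saddle point, minimax theorem or Stirling estimate.

## 1 Introduction

Many distributions of interest in statistics and information theory are computed as limits of an iteration. Finite-sample reference priors (Bernardo, 1979) and capacity-achieving channel inputs are examples: both maximize a mutual information, and both can be approached by the algorithm of Blahut (1972) and Arimoto (1972). When the steps are carried out by simulation, each inherits the errors of its predecessors. Lafferty and Wasserman (2001) bound the resulting error when the update is Lipschitz and the same random numbers are reused in every step.

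Their argument combines a short error recursion with a citation of the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), in the sharp form due to Massart (1990). Nearly all of the work is in the citation. Indeed, their theorem implies Massart's two-sided inequality, so a simpler proof of the theorem has to contain a simpler proof of that inequality. Massart's proof is long and technical. Reeve (2024) found a much shorter one, based on a reverse martingale and a saddle point, and Le Boudec (2026) presents an elementary proof described as simpler than Reeve's.

In this paper we prove the theorem from first principles. The main observation is that the random index at which the empirical distribution function crosses a boundary can be replaced by its harmonic mean. After this replacement there is only one point to consider, and the usual exponential tilt gives the sharp constant.

Section 2 recalls the inequality and describes what we take from earlier proofs. Section 3 defines the stochastic iteration, and Section 4 contains the theorem and its complete proof. Section 5 gives two examples, one of which shows that the sharp inequality cannot be bypassed.

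## 2 Empirical Distributions and Massart's Inequality

Let $U_1,\ldots,U_N$ be independent and uniform on $(0,1)$, with order statistics $U_{(1)}\le\cdots\le U_{(N)}$, and let $G_N(c)=N^{-1}\#\{i:U_i<c\}$. Since $G_N$ is constant between consecutive order statistics,

$$D\stackrel{\text{def}}{=}\sup_{c\in[0,1]}|G_N(c)-c|=\max(D^+,D^-),$$

where

$$D^+=\max_{1\le k\le N}\Big(\frac kN-U_{(k)}\Big),\qquad D^-=\max_{1\le k\le N}\Big(U_{(k)}-\frac{k-1}N\Big).$$

The following result will be proved in Section 4.

**Theorem** *(Massart, 1990; Reeve, 2024). For every $\delta>0$,*

$$\Pr(D^+\ge\delta)\le e^{-2N\delta^2}.\tag{1}$$

The reflection $U_i\mapsto1-U_i$ exchanges $D^+$ and $D^-$, so (1) implies

$$\Pr(D\ge\delta)\le2e^{-2N\delta^2}.\tag{2}$$

Massart proved (1) when its right side is at most $1/2$, which is enough for (2). He estimated the terms of the exact formula of Smirnov (1944) and Birnbaum and Tingey (1951). We use the decomposition by crossing index that underlies this formula, but never evaluate its terms.

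Reeve (2024) removed Massart's restriction and also obtained local refinements, which are not needed here. His proof is the closest to ours that we know. He shows that

$$M_\lambda(c)=(1+\lambda)^{-N}(1+\lambda/c)^{\#\{i:\,U_i\le c\}}$$

is a reverse martingale in $c$, and applies Doob's maximal inequality along dyadic grids. He must then find one $\lambda$ that works at every $c$ simultaneously. This is the hard step. It uses a second-derivative computation, a topological implicit function theorem, and a fixed point argument that produces a saddle point, followed by a limit at the endpoints.

Our inequality (3) below is what optional stopping gives for $M_\lambda$, so its weights are due to Reeve, although we obtain it directly as a statement about volumes. The step we believe to be new is the use of Jensen's inequality in Section 4.2, which removes the need for a $\lambda$ that works everywhere. Of Le Boudec (2026) we have seen only part of the abstract. Our step-by-step comparison is therefore with Reeve's proof, and we claim no priority for any step that Le Boudec's may share.

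## 3 An Iteration with Common Randomness

The setting is that of Lafferty and Wasserman (2001, Section 4.2). Write $\Delta$ for the set of probability vectors on a finite parameter space $\{\theta_1,\ldots,\theta_m\}$. For a model $Q(y\mid\theta)$, the Blahut-Arimoto update is

$$T[p]_j\propto p_j\exp\left(\sum_yQ(y\mid\theta_j)\log\frac{Q(y\mid\theta_j)}{\sum_l p_l\,Q(y\mid\theta_l)}\right).$$

Errors are measured in the Kolmogorov-Smirnov distance

$$d(p,q)=\|p-q\|=\max_{1\le j\le m}\Big|\sum_{l\le j}(p_l-q_l)\Big|.$$

The hypothesis on $T$ is that, for some finite $\beta>0$,

$$d(T[p],T[q])\le\beta\,d(p,q)\qquad\text{for all }p,q\in\Delta.\tag{L}$$

Nothing else about the map $T:\Delta\to\Delta$ will be used.

To sample from $p$, put $P_j=p_1+\cdots+p_j$ and $P_0=0$, and let the $i$-th draw be $\theta_j$ when $U_i\in[P_{j-1},P_j)$. Denote the empirical distribution of the $N$ draws by $\mathcal U_N(p)$. Its cumulative sums are $G_N(P_j)$. Hence, for every outcome of the $U_i$,

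$$d(\mathcal U_N(p),p)\le D\qquad\text{for all }p\in\Delta.\tag{S}$$

Starting from $p^{(0)}\in\Delta$ and $\tilde q^{(0)}=\mathcal U_N(p^{(0)})$, the exact and stochastic iterations are

$$p^{(n+1)}=T[p^{(n)}],\qquad\tilde q^{(n+1)}=\mathcal U_N\big(T[\tilde q^{(n)}]\big).$$

The variables $U_1,\ldots,U_N$ are drawn once and reused, a device that Lafferty and Wasserman credit to James Robins.

## 4 Analysis of the Iteration

**Theorem** *(Lafferty & Wasserman, 2001). Suppose that (L) holds. Fix $n\ge0$, $\epsilon>0$ and $\alpha\in(0,1)$, and put $\gamma_n=1+\beta+\cdots+\beta^n$. If*

$$N\ge\frac{\gamma_n^2\log(2/\alpha)}{2\epsilon^2},$$

*then*

$$\Pr\big(\|p^{(n)}-\tilde q^{(n)}\|<\epsilon\big)\ge1-\alpha.$$

The proof has three steps. The first two establish (1), and the third is the error recursion of Lafferty and Wasserman.

### 4.1 Using a larger cube

Fix $\delta>0$ and put $t_k=k/N-\delta$. For $u\in\mathbb R^N$, let $K(u)$ be the largest $k\in\{1,\ldots,N\}$ with $u_{(k)}\le t_k$, or $0$ if there is none. Let $w_k=\Pr(K(U_1,\ldots,U_N)=k)$. Since the $U_i$ are positive,

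$$w\stackrel{\text{def}}{=}\Pr(D^+\ge\delta)=\sum_kw_k,$$

where here and below $k$ ranges over the indices with $t_k>0$. We may assume that $w>0$.

Because the $t_j$ increase, $K(u)=k$ holds exactly when $k$ of the coordinates are at most $t_k$ and the other $N-k$, in increasing order, exceed $t_{k+1},\ldots,t_N$ respectively. Thus, for every $\lambda\ge0$,

$$\operatorname{vol}\{u\in[-\lambda,1]^N:K(u)=k\}=\binom Nk(t_k+\lambda)^k\,v_k,$$

where $v_k$ is the volume available to those other $N-k$ coordinates, and $v_N=1$. Those coordinates must be positive, so $v_k$ does not depend on $\lambda$.

At $\lambda=0$ the displayed volume is $w_k$, so in general it is $w_k(1+\lambda/t_k)^k$. The sets for different $k$ are disjoint subsets of a cube of side $1+\lambda$. Therefore

$$\sum_kw_k\Big(1+\frac\lambda{t_k}\Big)^k\le(1+\lambda)^N\qquad\text{for all }\lambda\ge0.\tag{3}$$

### 4.2 Using Jensen's inequality

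Define $t$ by

$$\frac1{t+\delta}=\sum_k\frac{w_k}w\cdot\frac1{t_k+\delta}.$$

Then $t$ lies between the smallest and the largest of the $t_k$ in the sum, so $0<t<1$. Note that $t$ does not depend on $\lambda$.

For every $c>0$ we have

$$(c+\delta)\log\Big(1+\frac\lambda c\Big)=\int_0^\lambda\frac{c+\delta}{c+s}\,ds=f\Big(\frac1{c+\delta}\Big),\qquad\text{where}\quad f(y)=\int_0^\lambda\frac{ds}{1+(s-\delta)y}.$$

On $0<y<1/\delta$ the last integrand is the reciprocal of a positive affine function of $y$. Hence $f$ is convex there, and so is $e^{Nf}$. Since $k=N(t_k+\delta)$, Jensen's inequality and (3) give

$$w\Big(1+\frac\lambda t\Big)^{N(t+\delta)}=w\,e^{Nf(1/(t+\delta))}\le\sum_kw_k\,e^{Nf(1/(t_k+\delta))}\le(1+\lambda)^N.$$

Now take $\lambda=t(e^{4\delta}-1)$ and write $\psi(x)=\log(1-t+te^x)$. The last display becomes

$$w\le\exp\big\{N\big[\psi(4\delta)-4\delta(t+\delta)\big]\big\}.$$

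The right side is a Chernoff bound for one $\mathrm{Binomial}(N,t)$ variable, and we finish as in Hoeffding (1963). We have $\psi(0)=0$, $\psi'(0)=t$ and $\psi''=\psi'(1-\psi')\le1/4$, so $\psi(4\delta)\le4\delta t+2\delta^2$. Thus $w\le e^{-2N\delta^2}$, which proves (1), and with it (2).

### 4.3 Using the Lipschitz condition

Let $e_r=d(\tilde q^{(r)},p^{(r)})$. By (S) we have $e_0\le D$. By (S) and (L),

$$e_{r+1}\le d\big(\tilde q^{(r+1)},T[\tilde q^{(r)}]\big)+d\big(T[\tilde q^{(r)}],T[p^{(r)}]\big)\le D+\beta e_r.$$

Hence $e_n\le\gamma_nD$, and (2) gives

$$\Pr(e_n\ge\epsilon)\le\Pr(D\ge\epsilon/\gamma_n)\le2e^{-2N\epsilon^2/\gamma_n^2}\le\alpha.\qquad\square$$

## 5 Examples: Two Samples and a Trivial Model

Neither example is needed for the proof. The first illustrates the volume comparison. Take $N=2$ and $\delta=1/4$, so that $t_1=1/4$ and $t_2=3/4$. Inside $[-\lambda,1]^2$, the set $\{K=2\}$ is a square of side $3/4+\lambda$. The set $\{K=1\}$ consists of two rectangles with sides $1/4+\lambda$ and $1/4$. Inequality (3) reads

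$$\Big(\frac34+\lambda\Big)^2+\frac12\Big(\frac14+\lambda\Big)=\frac{11}{16}+2\lambda+\lambda^2\le(1+\lambda)^2.$$

Here $w=11/16\approx0.69$, and the bound (1) is $e^{-1/4}\approx0.78$.

The second example shows that every proof of the theorem also proves (2). Let $Q(y\mid\theta)$ be independent of $\theta$, so that $T$ is the identity and (L) holds. Take $n=0$ and let $p^{(0)}$ be uniform on $m>1/\delta$ points. By monotonicity of $G_N$,

$$e_0=\max_j|G_N(j/m)-j/m|\ge D-1/m.$$

Apply the theorem with $\epsilon=\delta-1/m$ and $\alpha=2e^{-2N\epsilon^2}$. It gives $\Pr(D\ge\delta)\le2e^{-2N(\delta-1/m)^2}$, a bound that also holds trivially when $\alpha\ge1$. Letting $m\to\infty$ recovers (2).

## 6 Summary

We have proved the sample size bound of Lafferty and Wasserman together with the sharp inequality on which it rests. Enlarging the unit cube gives a weighted bound on the crossing probabilities. Jensen's inequality reduces that bound to a single point, where Hoeffding's calculation applies. The Lipschitz condition then carries the estimate through the iteration. Like the original theorem, the result concerns a finite parameter space and independent draws, and does not cover sampling by a Markov chain.
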